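\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propn}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\oW}{\overline{W}}
\newcommand{\uW}{\underline{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon_\gamma}

\title{Minimax rates for pricing from arrival times alone\\ in a service system with balking customers}
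\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider a single-server queue in which customers join or balk after seeing the price $p$ and their waiting time $V$, while the provider learns the revenue-maximizing price. The algorithm of Bodas, Honnappa, Mandjes and Ravner does not observe the customers who balk, but it does use the workload. We determine what is lost when the workload is hidden too, so that the only data are the arrival times of the customers who join. The joining probability is known and equals $(1-p-V)_+^\gamma$, with $\gamma\ge1$. The service-time distribution is unknown, is supported on a known compact subinterval of $(0,\infty)$, and yields a revenue function satisfying a strong concavity condition. Under a non-degeneracy condition on this class, the minimax mean squared error of the price after $n$ sales is of order $n^{-2\gamma/3}$ for $\gamma<3/2$, $(\log n)/n$ for $\gamma=3/2$, and $1/n$ for $\gamma>3/2$. The minimax regret due to suboptimal prices is of order $n^{1-2\gamma/3}$, $\log^2n$ and $\log n$, respectively. With observed workloads it is $\mathcal O(\log n)$ for every $\gamma$. For linear demand, hiding the workload therefore raises this regret from logarithmic to $n^{1/3}$. For the exponential joining probability, under the same conditions on service times and revenue, arrival times alone give regret $\mathcal O(\log n)$.
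\end{abstract}

\section{Introduction}

This paper concerns a provider who sells access to a single-server queue and wants to find the price that maximizes long-run revenue. Customers are told their waiting time and may decline to join, so demand depends on congestion, and congestion depends on an unknown service-time distribution. We ask how well the price can be learned from a payment log, that is, from the times at which customers joined and nothing else. One may think of a toll operator who records transactions, while drivers learn about the delay downstream from another source.

\medskip

{\it Learning from effective arrivals~---} Our starting point is the work of Bodas, Honnappa, Mandjes and Ravner \cite{BHMR}. In their model the potential arrival rate and the joining probability $H(p,V)$ are known, and only the {\it effective} arrivals, meaning the customers who join, are observed. They write the revenue rate as the price divided by the mean effective interarrival time, and run stochastic gradient ascent over sampling windows of lengths $T_k^*$. They obtain a regret bound of order $\sum_kT_k^*k^{-\alpha/2}$ with $\alpha\le1$, an expression that is at least of the order of the square root of the horizon.

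The objective in \cite{BHMR} involves interarrival times only. The gradient estimator, which is based on infinitesimal perturbation analysis, needs more: it uses the workload at each effective arrival. So there are two directions in which one may try to improve the result, namely by using less data and by incurring less regret. We determine how far one can go in both at once, for bounded service times and a one-parameter family of joining probabilities. The family starts at linear demand, and its limit after rescaling is the exponential function that is the running example of \cite{BHMR}.

\medskip

{\it Online learning and inference for queues~---} Chen, Liu and Hong \cite{CLH} obtain regret $\mathcal O(\log^2n)$ for a queue without balking, using waiting times and busy times. When demand is unknown and depends on the observed queue length, Chen, Hong and Liu \cite{CHL} prove nearly matching square-root bounds. Li, Johari, Kuang and Wager \cite{LJKW} estimate price gradients in a Markovian queue by experimentation.

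On the statistical side, Inoue, Ravner and Mandjes \cite{IRM} estimate customer patience from effective interarrival times together with waiting times; see \cite{BMR,PR} for extensions and for an application to pricing. The service-time distribution is estimated from samples of the workload in \cite{HP,R,JK}. Larson's queue inference engine \cite{L} also works with transaction data, but there the service epochs are seen and the arrivals are hidden, which is the reverse of our situation. We know of no earlier upper or lower bound for learning the price from effective arrival times alone.

\medskip

{\it Contributions~---} Let $H(p,V)=(1-p-V)_+^\gamma$ with $\gamma\ge1$. We assume that service times lie in a known interval $[s_0,b]$ with $s_0>0$, and that the revenue satisfies the concavity condition of \cite{BHMR}. The service-time distribution need not have a density. Prices may be changed at effective arrivals.
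\begin{itemize}
\item[(1)] We find the minimax rates after $n$ effective arrivals (Theorems~\ref{thm:upper} and~\ref{thm:lower}):
\begin{center}
\begin{tabular}{lccc}
\toprule
& $1\le\gamma<3/2$ & $\gamma=3/2$ & $\gamma>3/2$\\
\midrule
mean squared error of the price & $n^{-2\gamma/3}$ & $(\log n)/n$ & $1/n$\\
regret due to suboptimal prices & $n^{1-2\gamma/3}$ & $\log^2n$ & $\log n$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds hold for every potential arrival rate and every adaptive policy, provided that the class of service-time distributions contains a neighborhood of a suitable deterministic one (Section~\ref{sec:lower}). The upper bounds also hold for the total regret. The lower bounds extend to the total regret up to a term proportional to the number of price changes.

\item[(2)] If workloads are observed, the rates in the last column are attainable for every $\gamma\ge1$. So hiding the workload worsens the rate exactly when $\gamma\le3/2$. For $1<\gamma<3/2$ the loss is polynomial, although $H$ meets the differentiability requirements of \cite[Assumption~2.1]{BHMR}. For exponential $H$, on the other hand, we obtain regret $\mathcal O(\log n)$ without workloads. For our class of service times this improves the guarantee of \cite{BHMR} while using less data.

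\item[(3)] Two results about the queue underlie these bounds. The first is that the revenue gradient is a Lipschitz function of the stationary interarrival distribution function and of its density at zero (Proposition~\ref{prop:stab}). The second, for $\gamma\le3/2$, is that if the service-time distribution is perturbed by a second derivative $D''$, then the Fisher information in $n$ arrival times is at most $Cn\int D^2$, under any policy (Proposition~\ref{prop:info}). Thus the queue integrates a perturbation twice before the provider sees it. The threshold $3/2$ is where the second derivative of $H$ ceases to be square integrable.
\end{itemize}

Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:queue} relates the revenue gradient to the interarrival distribution, and Section~\ref{sec:est} constructs the gradient estimator. Section~\ref{sec:info} bounds the information in the arrival times. The main theorems are in Section~\ref{sec:regret}, and the longer proofs are in Appendix~\ref{app}.

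\section{Model and objectives}\label{sec:model}

\subsection{System dynamics}

Potential customers arrive at a first-come-first-served queue according to a Poisson process of known rate $\Lambda>0$. A customer who sees price $p\in\cP=[\underline p,\overline p]$ and workload $V$ joins with probability $H(p,V)$. The joining customers have i.i.d.\ service times $S_1,S_2,\ldots$ with unknown distribution $G$. The following assumption is in force throughout.

\begin{ass}\label{ass:model}
We have $\Lambda H(p,V)=q(p+V)$, where, for a known $\gamma\in[1,\infty]$,
\[
q(y)=\Lambda(1-y)_+^\gamma\quad\text{if }\gamma<\infty,\qquad\qquad q(y)=\Lambda e^{-y}\quad\text{if }\gamma=\infty.
\]
Further, $0<\underline p<\overline p$, and $\overline p<1$ if $\gamma<\infty$. The distribution $G$ belongs to the set $\cM$ of all probability distributions on $[s_0,b]$, where $0<s_0<b$ are known.
\end{ass}

The case $\gamma=1$ describes customers with uniform valuations and linear waiting costs. The case $\gamma=\infty$ is $H(p,V)=\exp(-\theta_1p-\theta_2V)$ after a choice of units for money and time.

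Let $A_i$ be the $i$-th effective interarrival time, and let $\uW_i$ and $\oW_i$ be the workloads just before and just after the $i$-th effective arrival. The system starts empty, so
\[
\oW_0=0,\qquad \uW_i=(\oW_{i-1}-A_i)_+,\qquad \oW_i=\uW_i+S_i.
\]
For a price $p$ and $x\in\mathbb R$, put $\rho(x)=q(p+x_+)$, $\lambda=\rho(0)$ and $J(x)=\int_0^x\rho$. Given the past, if the price is $p$ and $\oW_{i-1}=w$, then $A_i$ has survival function and density
\begin{equation}\label{eq:Qf}
Q(t\,|\,w)=e^{-J(w)+J(w-t)},\qquad f(t\,|\,w)=\rho(w-t)\,Q(t\,|\,w)\le\Lambda;
\end{equation}
cf.\ \cite{IRM,BHMR}. If $\gamma<\infty$, then $\oW_i\le1+b$ for all $i$.

A {\it timestamp policy} chooses the price $p_i\in\cP$ that applies between effective arrivals $i$ and $i+1$ as a function of $A_1,\ldots,A_i$ and of an independent random seed.

\subsection{Objective function}

Let $m(p)$ be the stationary mean effective interarrival time at price $p$. The long-run revenue rate is $\Psi(p)=p/m(p)$. We impose the condition of \cite[Assumption~2.3]{BHMR}, written so as to cover both sides of the optimum.

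\begin{ass}\label{ass:concave}
For known $K_1>K_0>0$, there is a $p^*\in\cP$ such that
\[
K_0(p-p^*)^2\le(p^*-p)\,\Psi'(p)\le K_1(p-p^*)^2,\qquad p\in\cP.
\]
\end{ass}

We write $\cG$ for the set of $G\in\cM$ that satisfy Assumption~\ref{ass:concave}. The regret after $n$ effective arrivals is $R(n)=\sum_{i=0}^{n-1}\E[\Psi(p^*)A_{i+1}-p_i]$. Following \cite{CLH,BHMR}, we split it into a part due to suboptimal prices and a part due to non-stationarity: $R(n)=R_1(n)+R_2(n)$, where
\[
R_1(n)=\sum_{i=0}^{n-1}\E\big[m(p_i)\big(\Psi(p^*)-\Psi(p_i)\big)\big],\qquad
R_2(n)=\Psi(p^*)\sum_{i=0}^{n-1}\E\big[A_{i+1}-m(p_i)\big].
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\Lambda,\gamma,\cP,s_0,b,K_0,K_1$. Proposition~\ref{prop:N} shows that $c\le m\le C$, so for $G\in\cG$,
\begin{equation}\label{eq:R1}
c\sum_{i<n}\E(p_i-p^*)^2\le R_1(n)\le C\sum_{i<n}\E(p_i-p^*)^2 .
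\end{equation}
For $n\ge2$ we define the rates
\[
\big(\eps(n),\,r_\gamma(n)\big)=
\begin{cases}
(n^{-2\gamma/3},\ n^{1-2\gamma/3}), & 1\le\gamma<3/2,\\
(n^{-1}\log n,\ \log^2n), & \gamma=3/2,\\
(n^{-1},\ \log n), & 3/2<\gamma\le\infty.
\end{cases}
\]

\subsection{Learning algorithm}\label{sec:alg}

We keep the projected gradient iteration of \cite{BHMR}, with different windows and a different estimator. Let $\beta=1-K_0/K_1$. For $k\ge0$, window $k$ consists of $n_k=\lceil2\beta^{-k}\rceil$ effective arrivals at a fixed price $p^{(k)}$. Starting from any $p^{(0)}\in\cP$, we set
\begin{equation}\label{eq:alg}
p^{(k+1)}=\pi_{\cP}\big[p^{(k)}+K_1^{-1}\,\widehat{\Psi'}(p^{(k)})\big].
\end{equation}
Here $\pi_\cP$ is the projection onto $\cP$, and $\widehat{\Psi'}(p^{(k)})$ is computed from the interarrival times of window $k$ as described in Section~\ref{sec:est}.

\section{The effective arrival and workload processes}\label{sec:queue}

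In this section the price $p\in\cP$ is fixed. All bounds are uniform in $p\in\cP$ and $G\in\cM$.

\subsection{The embedded chain}

By \eqref{eq:Qf}, the transitions from $\oW_{i-1}$ to $\uW_i$ and from $\uW_i$ to $\oW_i$ have the kernels
\[
\sP\varphi(w)=e^{-J(w)}\Big(\varphi(0)+\int_0^w\rho(x)e^{J(x)}\varphi(x)\,\dd x\Big),\qquad
\sS\varphi(w)=\int\varphi(w+s)\,G(\dd s).
\]
Since $J\le\int_0^\infty q\le\Lambda$, each effective arrival finds the system empty with conditional probability at least $e^{-\Lambda}$. Hence $(\oW_i)$ has a unique stationary distribution $\nu$, and from any initial workload the law of $\oW_i$ is within total variation distance $(1-e^{-\Lambda})^i$ of $\nu$. Writing $\nu(\varphi)=\int\varphi\,\dd\nu$ and expanding the square, we obtain
\begin{equation}\label{eq:mix}
\E\Big(\frac1n\sum_{i=0}^{n-1}\varphi(\oW_i)-\nu(\varphi)\Big)^2\le\frac{C\|\varphi\|_\infty^2}{n}
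\end{equation}
from any initial workload. The stationary distribution of $\uW_i$ is
\begin{equation}\label{eq:numinus}
\nu\sP=\pi_0\delta_0+g(x)\,\dd x,\qquad \pi_0\ge e^{-\Lambda},\qquad g(x)=\rho(x)e^{J(x)}\int_{(x,\infty)}e^{-J}\,\dd\nu .
\end{equation}
Note that $g(x)\le\rho(x)\,\nu((x,\infty))$, and that $g$ has total variation at most $C$. We write $F$ for the stationary distribution function of $A_i$. By \eqref{eq:Qf}, its density at zero is $\nu(\rho)$.

For $k=1,2$, let $\cV_k$ be the space of functions on $[0,\infty)$ for which
\[
\|\varphi\|_{(k)}=\sum_{j=0}^k\|\varphi^{(j)}\|_\infty+\sup_{x\ge0}|\varphi^{(k+1)}|\big((x,x+1]\big)<\infty,
\]
where the distributional derivative $\varphi^{(k+1)}$ is required to be a measure. These spaces are closed under products, and $\sS$ does not increase their norms. Since $q$ is bounded, convex and Lipschitz on $[0,\infty)$, both $q$ and $\rho$ lie in $\cV_1$. The identity $(\sP\varphi)'=\rho\,(\varphi-\sP\varphi)$ gives
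\begin{equation}\label{eq:Psmooth}
\|\sP\varphi\|_{(2)}\le C\|\varphi\|_{(1)}.
\end{equation}
For a signed measure $\mu$ we put $\|\mu\|_*=\sup\{|\mu(\varphi)|:\|\varphi\|_{(2)}\le1\}$.

\subsection{Sensitivity to the service-time distribution}

For $y\ge0$, let $N(y)$ be the expected number of customers served in a busy period started by one customer when the price is $y$. The integral equation below is of a type that is standard for queues with impatience; see \cite{BBH,BPSZ}. Both results of this subsection are proved in Appendix~\ref{app:N}.

\begin{propn}\label{prop:N}
We have $1\le N\le e^\Lambda$ and, with $u=qN$,
\begin{equation}\label{eq:N}
m(p)=\E[S_1]+\frac1{u(p)},\qquad N(y)=1+\int_0^\infty u(y+x)\big(1-G(x)\big)\,\dd x .
\end{equation}
Moreover, $\|N\|_{(2)}+\|u\|_{(1)}+\|u-q\|_{(2)}\le C$.
\end{propn}

We now compare two distributions $G,\widetilde G\in\cM$. Objects belonging to $\widetilde G$ carry a tilde, and $\Delta$ denotes the difference, as in $\Delta G=G-\widetilde G$.

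\begin{lemma}\label{lem:sens}
\begin{itemize}
\item[(a)] For $p\in\cP$,
\[
|\Delta m(p)|+\Big|\Delta m'(p)+\frac{\Delta G(\rho)}{q(p)N(p)^2}\Big|\le C\|\Delta G\|_* .
\]
\item[(b)] The function $m'$ is Lipschitz on $\cP$. Almost everywhere on $\cP$ we have $|m'|+|m''|\le C$ and $|\Delta m|+|\Delta m'|+|\Delta m''|\le C\|\Delta G\|_{\rm TV}$.
\end{itemize}
\end{lemma}

In particular,
\begin{equation}\label{eq:gradG}
|\Delta\Psi'(p)|\le C\big(\|\Delta G\|_*+|\Delta G(\rho)|\big).
\end{equation}

\subsection{Recovering the gradient from the interarrival distribution}

Let $\sK\psi(w)=\int_0^\infty\psi(t)f(t\,|\,w)\,\dd t$. The next lemma shows that a smooth function of the hidden workload has, on a bounded range, an unbiased estimator based on the next interarrival time. The reason is that the hazard rate in \eqref{eq:Qf} has a kink at the moment the server becomes idle. The proof reduces $\sK$ to a convolution, which is inverted by a resolvent, as in one-sided deconvolution problems \cite{EJZ}. We fix a smooth $\xi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

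\begin{lemma}\label{lem:inv}
Let $B\ge1$ and $\varphi\in\cV_2$. There is a function $\psi$, constant on $(B,\infty)$, such that $\sK\psi(w)=\xi(w/s_0)\varphi(w)$ for $w\in[0,B]$. With $C$ independent of $B$, the total variation of $\psi$ and $\|\sK\psi\|_{(2)}$ are at most $Ce^{CB}\|\varphi\|_{(2)}$, and
\begin{equation}\label{eq:psiL2}
\|\sK(\psi^2)\|_\infty\le Ce^{CB}\int_0^B\big(\varphi^2+\varphi'^2+\varphi''^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We look for $\psi$ of the form $\psi(t)=\lambda\int_0^t\chi-\chi(t)$, with $\chi$ supported on $[0,B]$. By \eqref{eq:Qf} and Fubini's theorem,
\[
\sK\psi(w)=\int_0^\infty\chi(t)\big(\lambda-\rho(w-t)\big)Q(t\,|\,w)\,\dd t=e^{-J(w)}(\chi*\kappa)(w),\qquad \kappa=(\lambda-\rho)e^J .
\]
The function $\kappa$ is bounded and Lipschitz, and vanishes on $(-\infty,0]$. Its second derivative is $\kappa''=|q'(p)|\,\delta_0+\varpi$, where $|q'(p)|\ge c$. The signed measure $\varpi$ on $(0,\infty)$ has total variation at most $C$, and has a density bounded by $C$ on $(0,c)$. We can therefore choose $c_1$, independent of $p$, with $\int e^{-c_1x}|\varpi|(\dd x)\le|q'(p)|/2$. A Neumann series then gives a measure $\varrho$ on $[0,\infty)$ with $\varrho*\kappa''=\delta_0$ and $|\varrho|([0,B])\le Ce^{c_1B}$.

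Let $\Phi(w)=e^{J(w)}\xi(w/s_0)\varphi(w)$, extended by zero to $w<0$, and take $\chi=\one_{[0,B]}\cdot(\varrho*\Phi'')$. The functions $\chi*\kappa$ and $\Phi$ vanish on $(-\infty,0]$ and have the same second derivative on $(-\infty,B)$, so they agree on $[0,B]$. This is the required identity.

Since $e^{\pm J}\in\cV_2$, the total variation of $\chi$ is at most $Ce^{CB}\|\varphi\|_{(2)}$. The same then holds for $\psi$ and for $(\chi*\kappa)''=\chi*\kappa''$, and the bound on $\|\sK\psi\|_{(2)}$ follows. Finally, $\sK(\psi^2)\le2(\lambda^2B+\Lambda)\int\chi^2$, and Young's inequality gives \eqref{eq:psiL2}.
\end{proof}

The lemma leads from $F$ to $\nu$. A second deconvolution leads from $\nu$ to $G$, and it is stable because of the atom in \eqref{eq:numinus}. The outcome is the following result, proved in Appendix~\ref{app:stab}.

\begin{propn}\label{prop:stab}
There is a constant $B$, equal to $1+b$ if $\gamma<\infty$, such that for all $G,\widetilde G\in\cM$ and $p\in\cP$,
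\[
|\Delta\Psi'(p)|\le C\Big(\sup_{t\le B}|\Delta F(t)|+|\Delta\nu(\rho)|\Big).
\]
If $\gamma=\infty$, the term $|\Delta\nu(\rho)|$ can be omitted.
\end{propn}

\section{Gradient estimator}\label{sec:est}

Consider a window with interarrival times $A_1,\ldots,A_n$ at price $p$, started from an arbitrary workload, and let $B$ be as in Proposition~\ref{prop:stab}. We estimate $F$ by the empirical distribution function $\widehat F$. For $\gamma<\infty$ we also need the density at zero, $\nu(\rho)$. Put $h=n^{-1/3}$ and
\[
\rho_h(w)=\rho(w)\,\xi\big((1-p-w)/h\big),\qquad \widehat f_0=\frac1n\sum_{i=1}^n\psi_h(A_i),
\]
where $\psi_h$ is the function that Lemma~\ref{lem:inv} assigns to $\rho_h$. Let $\widehat G$ minimize
\begin{equation}\label{eq:crit}
\sup_{t\le B}|\widehat F(t)-\widetilde F(t)|+|\widehat f_0-\widetilde\nu(\rho)|
\end{equation}
over $\widetilde G\in\cM$, with the second term left out if $\gamma=\infty$. A measurable minimizer exists: $\cM$ is weakly compact, and $\widetilde F$ and $\widetilde\nu(\rho)$ are continuous in $(\widetilde G,p)$ because convergence to stationarity is uniform. We define $\widehat{\Psi'}(p)$ as the revenue gradient at $p$ of the queue with service-time distribution $\widehat G$.

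\begin{propn}\label{prop:mse}
For all $n\ge2$, $G\in\cM$, $p\in\cP$ and initial workloads,
\[
\E\big(\widehat{\Psi'}(p)-\Psi'(p)\big)^2\le C\eps(n).
\]
If workloads are observed and $\widehat G$ is replaced by the empirical distribution of the service times, the bound is $C/n$ for every $\gamma\in[1,\infty]$.
\end{propn}

\begin{proof}
By Proposition~\ref{prop:stab} and the triangle inequality, the error is at most $C$ times the value of \eqref{eq:crit} at the true $G$. A chaining argument, given in Appendix~\ref{app:emp}, shows that
\begin{equation}\label{eq:emp}
\E\sup_{t\le B}|\widehat F(t)-F(t)|^2\le C/n .
\end{equation}
Now let $\gamma<\infty$. The variables $\psi_h(A_i)-\sK\psi_h(\oW_{i-1})$ are martingale differences. Also $(\sK\psi_h)^2\le\sK(\psi_h^2)$, and $\nu(\sK\psi_h)=\nu(\rho_h)$ because $\nu$ is supported on $[s_0,B]$. With \eqref{eq:mix} this gives $\E(\widehat f_0-\nu(\rho_h))^2\le C\|\sK(\psi_h^2)\|_\infty/n$. Writing $z=1-p-w$, we have $|\rho-\rho_h|\le\Lambda h^\gamma$, $|\rho_h'|\le C$ and $|\rho_h''(w)|\le Cz^{\gamma-2}\one\{z\ge h/2\}$. So \eqref{eq:psiL2} yields
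\[
\E\big(\widehat f_0-\nu(\rho)\big)^2\le Ch^{2\gamma}+\frac Cn\Big(1+\int_{h/2}^1z^{2\gamma-4}\,\dd z\Big)\le C\eps(n).
\]

If workloads are observed, so are the service times $S_i=\oW_i-\uW_i$. All test functions in \eqref{eq:gradG} are Lipschitz, so the error is at most $C\int_{s_0}^b|\widehat G(s)-G(s)|\,\dd s$, which has second moment at most $C/n$.
\end{proof}

\section{Information in the arrival times}\label{sec:info}

The estimator of Section~\ref{sec:est} uses only the marginal distribution of the interarrival times, at a single price. A policy could also exploit their dependence, or vary the price in order to probe the queue. The next result bounds the information available by all such means.

Let $G_\flat$ be the distribution with density $2(s-s_0)/(b-s_0)^2$ on $[s_0,b]$. For a family $(G_\theta)$ and a timestamp policy, let $\mathcal I_n(\theta)$ be the Fisher information about $\theta$ in $A_1,\ldots,A_n$ and the seed.

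\begin{propn}\label{prop:info}
Let $1\le\gamma\le3/2$, $a>0$ and $s_1\in(s_0,b)$. Let $D$ be a smooth function with compact support in $(s_1,b)$. Suppose that $G_\theta=G_0+\theta D''(s)\,\dd s$, $|\theta|\le\alpha$, are probability distributions such that each $G_\theta-aG_\flat$ is a nonnegative measure on $[s_1,b]$. Then, for every timestamp policy and $|\theta|<\alpha$,
\[
\mathcal I_n(\theta)\le Cn\int D(s)^2\,\dd s .
\]
Here $C$ may depend on $a$ and $s_1$, but not on $D$, $G_0$, $\alpha$ or the policy.
\end{propn}

For comparison, the information in $n$ service times is $n\int D''^2/G_\theta'$, which involves two more derivatives of $D$. The proof, in Appendix~\ref{app:info}, starts from the fact that an interarrival time longer than $1+b$ shows the provider that the system has emptied. This splits the likelihood into blocks, and within a block we integrate by parts twice. The main difficulty is that the joining rate vanishes at a finite workload, so the derivatives of the conditional likelihood are not bounded by a multiple of that likelihood. We handle this by shortening at most three service times slightly, which the component $aG_\flat$ allows.

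\section{Regret analysis}\label{sec:regret}

We first bound the regret due to non-stationarity, and then prove the two main theorems.

\subsection{Analysis for $R_2(n)$}

\begin{lemma}\label{lem:R2}
Suppose that a policy changes the price at most $L$ times during the first $n$ effective arrivals. If $\gamma=\infty$, suppose also that the changes are confined to $L$ deterministic indices. Then $|R_2(n)|\le C(1+L)$.
\end{lemma}

\begin{proof}
At price $p$, let $M_p(w)=\int_0^\infty Q(t\,|\,w)\,\dd t\le w+1/\lambda$. The conditional density of $\uW_i$ on $(0,\infty)$ is at most $\rho$, so $\E[\oW_i\,|\,\oW_{i-1},p_{i-1}]\le C$. Hence $\sP\sS M_p$ is bounded, and $v_p=\sum_{j\ge0}((\sP\sS)^jM_p-m(p))$ converges, with $|v_p(w)|\le C(1+w)$. We have $\E[A_{i+1}-m(p_i)]=\E[v_{p_i}(\oW_i)-v_{p_i}(\oW_{i+1})]$. Summing over $i$ gives
\[
|R_2(n)|\le C+C\sum_{i=1}^{n-1}\E\big[(1+\oW_i)\one\{p_i\ne p_{i-1}\}\big].
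\]
Now use $\oW_i\le1+b$ if $\gamma<\infty$, and $\E[\oW_i]\le C$ if $\gamma=\infty$.
\end{proof}

\subsection{Upper bound}

\begin{thm}\label{thm:upper}
Let $\gamma\in[1,\infty]$. The timestamp policy \eqref{eq:alg} changes the price $\mathcal O(\log n)$ times during the first $n$ effective arrivals, and for all $G\in\cG$ and $n\ge2$,
\[
\E(p_n-p^*)^2\le C\eps(n),\qquad R_1(n)+|R_2(n)|\le Cr_\gamma(n).
\]
If workloads are observed, these bounds can be replaced by $C/n$ and $C\log n$ for every $\gamma$.
\end{thm}

\begin{proof}
By Assumption~\ref{ass:concave}, $|p+K_1^{-1}\Psi'(p)-p^*|\le\beta|p-p^*|$ on $\cP$. Let $E_k=(\E(p^{(k)}-p^*)^2)^{1/2}$. Proposition~\ref{prop:mse}, applied conditionally on the past, gives $E_{k+1}\le\beta E_k+C\eps(n_k)^{1/2}$. Since $n\,\eps(n)$ is nondecreasing, $\eps(n_j)\le2\beta^{j-k}\eps(n_k)$ for $j\le k$. Therefore
\[
E_k\le C\beta^k+C\eps(n_k)^{1/2}\sum_{j<k}\beta^{(k-j)/2}\le C\eps(n_k)^{1/2}.
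\]
Every index $n\ge2$ in window $k$ satisfies $cn_k\le n\le Cn_k$, which proves the first bound. The second follows from \eqref{eq:R1} and Lemma~\ref{lem:R2}. With observed workloads, use the last part of Proposition~\ref{prop:mse} instead.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Let $\gamma<\infty$ and put $\Gamma(p)=m(p)-p\,m'(p)$, so that $\Psi'=\Gamma/m^2$ and $\Gamma'=-p\,m''$. Consider first deterministic service times of length $b>1$. Then \eqref{eq:N} gives $N(p)=\exp(\int_p^1q)$, and so
\[
m'(p)=\Big(1+\frac{\gamma}{\Lambda(1-p)^{\gamma+1}}\Big)\exp\Big(-\int_p^1q\Big),\qquad 0\le p<1 .
\]
Thus $m''>0$. Also $\Gamma(0)>0$, and $\Gamma(p)\to-\infty$ as $p\uparrow1$. So this queue has a unique optimal price $p^\circ\in(0,1)$.

\begin{ass}\label{ass:rich}
We have $b>1$, $\underline p<p^\circ<\overline p$ and $s_0<1-p^\circ$.
\end{ass}

For any $\Lambda$, $\gamma<\infty$ and $b>1$, this holds once $\cP$ is wide enough and $s_0$ is small enough. The last condition allows for jobs short enough that a customer is willing to wait behind the whole of one.

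Fix $\eta>0$ such that $[p^\circ-2\eta,p^\circ+2\eta]\subset\cP$ and $s_1:=1-p^\circ-2\eta>s_0$. By Lemma~\ref{lem:sens}(b), we can fix $a\in(0,1/2)$ such that every $G$ in $\mathcal N=\{G\in\cM:G(\{b\})\ge1-2a\}$ satisfies
\begin{equation}\label{eq:nbhd}
-C\le\Gamma'\le-c\ \text{ a.e.\ on }\cP,\qquad \Gamma(p^\circ-\eta)>0>\Gamma(p^\circ+\eta).
\end{equation}
The constants here do not involve $K_0$ or $K_1$. So there are $K_0^\circ,K_1^\circ>0$ such that $\mathcal N\subset\cG$ whenever $K_0\le K_0^\circ$ and $K_1\ge K_1^\circ$. We now construct hard instances inside $\mathcal N$.

\begin{lemma}\label{lem:hard}
Under Assumption~\ref{ass:rich}, for every large $n$ there is a family $(G_\theta)_{|\theta|\le\alpha}$ in $\mathcal N$, affine in $\theta$, with the following properties. The optimal price $p^*(\theta)$ is Lipschitz and monotone, with slope at least $c\sigma$ in absolute value. Under every timestamp policy, $\mathcal I_i(\theta)\le C\iota\,i$ for all $i$. Here
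\[
(\alpha,\sigma,\iota)=
\begin{cases}
(c,\ n^{-\gamma/3},\ n^{-1}), & 1\le\gamma<3/2,\\
(n^{-1/4},\ \log n,\ \log n), & \gamma=3/2,\\
(c,\ 1,\ 1), & 3/2<\gamma<\infty.
\end{cases}
\]
\end{lemma}

\begin{proof}
In all cases the Lipschitz property follows from \eqref{eq:nbhd} and Lemma~\ref{lem:sens}(b).

For $\gamma>3/2$, take $G_\theta=(1-a-\theta)\delta_b+(a+\theta)\delta_1$ and $\alpha=a/2$. By \eqref{eq:N}, $N$ does not depend on $\theta$, so $\Gamma_\theta=\Gamma_0-\theta(b-1)$ and \eqref{eq:nbhd} gives the slope. The information in the arrival times is at most that in the service times, which is at most $Ci$.

Now let $\gamma\le3/2$. Let $d\ge0$ be a nonzero smooth function with support in $(-\eta,\eta)$, and suppose that $\alpha\|d''\|_{L^1}\le a$. For $|p_\bullet-p^\circ|\le\eta$, put $D(s)=d(1-p_\bullet-s)$ and
\[
G_\theta=(1-2a)\delta_b+aG_\flat+\Big(a\,\frac{|D''(s)|}{\|D''\|_{L^1}}+\theta D''(s)\Big)\dd s .
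\]
This family lies in $\mathcal N$, and Proposition~\ref{prop:info} gives $\mathcal I_i(\theta)\le Ci\int d^2$. Since translation is continuous in $L^1$, Lemma~\ref{lem:sens}(b) shows that $\Gamma_0(p_\bullet)$ is continuous in $p_\bullet$. By \eqref{eq:nbhd} it changes sign, so we can fix $p_\bullet$ such that $p^*(0)=p_\bullet$. The perturbation is then located at the largest workload that any customer accepts at the optimal price.

We have $\|D''\|_*\le\|d\|_{L^1}$. So Lemma~\ref{lem:sens}(a) gives, for $\theta<\theta'$ and $p\in\cP$,
\begin{equation}\label{eq:shift}
\frac{\Gamma_{\theta'}(p)-\Gamma_\theta(p)}{\theta'-\theta}=\frac{p\,\Upsilon(p)}{q(p)N_{\theta'}(p)^2}+\mathcal O\big(\|d\|_{L^1}\big),
\end{equation}
where
\[
\Upsilon(p)=\int q(p+s)D''(s)\,\dd s=\int d(1-y+p-p_\bullet)\,q''(\dd y).
\]
Here $q''=\Lambda\delta_1$ if $\gamma=1$, while $q''$ has density $\Lambda\gamma(\gamma-1)(1-y)^{\gamma-2}$ on $y<1$ if $\gamma>1$.

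For $\gamma<3/2$, take $h=n^{-1/3}$ and $d(z)=h\,(1-\xi(|z|/h))$. Then $\|d''\|_{L^1}\le C$, $\|d\|_{L^1}\le2h^2=o(h^\gamma)$ and $\int d^2\le2h^3$. The measure $q''$ gives mass at most $Ch^{\gamma-1}$ to any interval of length $2h$, and mass at least $ch^{\gamma-1}$ to $[1-h/4,1]$. Hence $\Upsilon\le Ch^\gamma$ on $\cP$, and $\Upsilon(p)\ge ch^\gamma$ if $|p-p_\bullet|\le h/4$. By \eqref{eq:nbhd} and \eqref{eq:shift}, $|p^*(\theta)-p_\bullet|\le C\alpha h^\gamma$. We choose $\alpha$ to be a constant so small that this is at most $h/4$ and that $\alpha\|d''\|_{L^1}\le a$.

For $\gamma=3/2$, take $h=n^{-1/8}$, $\alpha=n^{-1/4}$ and $d(z)=z^{-1/2}\xi(z/h)(1-\xi(z/\sqrt h))$ for $z>0$, with $d=0$ elsewhere. Then $\alpha\|d''\|_{L^1}\le C\alpha h^{-3/2}\to0$, $\|d\|_{L^1}\le C$ and $\int d^2\le C\log n$. We have $\Upsilon\le C\|d\|_\infty\le Ch^{-1/2}$, so $|p^*(\theta)-p_\bullet|\le Cn^{-3/16}\le h/4$ for large $n$. If $|p-p_\bullet|\le h/4$, then
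\[
\Upsilon(p)\ge c\int_h^{\sqrt h/2}\frac{\dd z}{z}\ge c\log n .
\]

In both cases \eqref{eq:shift}, evaluated at $p=p^*(\theta)$, gives $\Gamma_{\theta'}(p^*(\theta))\ge c\sigma(\theta'-\theta)$ for large $n$. By \eqref{eq:nbhd}, $p^*(\theta')-p^*(\theta)\ge c\sigma(\theta'-\theta)$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $1\le\gamma<\infty$, let Assumption~\ref{ass:rich} hold, and let $K_0\le K_0^\circ$ and $K_1\ge K_1^\circ$. Then, for all large $n$, every timestamp policy satisfies
\[
\sup_{G\in\cG}\E(p_n-p^*)^2\ge c\,\eps(n),\qquad \sup_{G\in\cG}R_1(n)\ge c\,r_\gamma(n).
\]
If the policy changes the price at most $L$ times, then also $\sup_{G\in\cG}R(n)\ge c\,r_\gamma(n)-C(1+L)$.
\end{thm}

\begin{proof}
We use the van Trees inequality \cite{GL}, as is common in dynamic pricing \cite{KZ}. Give $\theta$ the prior density $\alpha^{-1}\cos^2(\pi\theta/(2\alpha))$ on $[-\alpha,\alpha]$, which has Fisher information $\pi^2/\alpha^2$. The density of the data is a polynomial in $\theta$, and $p^*(\theta)$ is absolutely continuous. In this setting the inequality states that, with expectations taken under the prior as well,
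\[
\E\big(p_i-p^*(\theta)\big)^2\ge\frac{\big(\E[\dd p^*(\theta)/\dd\theta]\big)^2}{\E[\mathcal I_i(\theta)]+\pi^2/\alpha^2}.
\]
By Lemma~\ref{lem:hard}, for $i\le n$ the right-hand side is at least
\[
c\,n^{-2\gamma/3}\quad(\gamma<3/2),\qquad \frac{c\log^2n}{i\log n+\sqrt n}\quad(\gamma=3/2),\qquad \frac c{i+1}\quad(\gamma>3/2).
\]
Taking $i=n$ gives the first claim. Summing over $\sqrt n\le i<n$ and using \eqref{eq:R1} gives the second. The third follows from Lemma~\ref{lem:R2}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the table in the introduction. For $\gamma\le3/2$ they also show that $r_\gamma(n)$ is the minimax order of the total regret under any budget of price changes that is $o(r_\gamma(n))$ and admits the policy \eqref{eq:alg}. The budget appears because the benchmark is a fixed price, and a policy that changes its price often may profit from tracking congestion.

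\section{Concluding remarks}

For the joining probabilities and service times studied here, the workload can be removed from the data used in \cite{BHMR} at no cost in rate when $\gamma>3/2$. When $\gamma\le3/2$ there is a cost, which no timestamp policy avoids. It comes from a single number, the density of the interarrival time at zero. Several questions remain open.
\begin{itemize}
\item[$\circ$] Our upper bound needs service times that are bounded and bounded away from zero, whereas \cite{BHMR} allows unbounded ones. Lemma~\ref{lem:inv} does not extend to $w=0$ as it stands, because $\sK\psi$ has derivative zero there for every bounded $\psi$.
\item[$\circ$] We have not treated $\gamma<1$. This range includes, at $\gamma=0$, customers with a common joining threshold, as in Naor's model \cite{N}.
\item[$\circ$] The estimator \eqref{eq:crit} is defined by a minimization over distributions, and we make no claim about its computational cost. It would be useful to have a recursive estimator with the same rates.
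\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Proposition~\ref{prop:N} and Lemma~\ref{lem:sens}}\label{app:N}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
Each customer is the last of a busy period with conditional probability at least $e^{-\Lambda}$, so $N\le e^\Lambda$. By Wald's identity, a regeneration cycle at price $p$ has mean length $N(p)\E[S_1]+1/q(p)$. Dividing by $N(p)$ gives the formula for $m$.

The workload does not depend on the service discipline, so we may give preemptive priority to the latest arrival. While the first customer of the busy period is in service with remaining work $x$, customers join at rate $q(y+x)$. Each of them starts an excursion above $x$ that is a copy of a busy period at price $y+x$. Hence
\[
N(y)=1+\int\Big(\int_0^su(y+x)\,\dd x\Big)G(\dd s),
\]
which is \eqref{eq:N}. It follows that $N$ and $u$ are Lipschitz, and that
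\begin{equation}\label{eq:Nprime}
N'=\sS u-u .
\end{equation}
From this we obtain in turn that $N\in\cV_1$, $u\in\cV_1$ and $N\in\cV_2$, with uniform bounds.

It remains to treat $u-q=q(N-1)$. For $\gamma=\infty$ we have $q\in\cV_2$, and there is nothing to prove. For $\gamma<\infty$ the function $q$ is smooth on $y\le1-s_0/2$. On $y\ge1-s_0$, equation \eqref{eq:N} reads $N(y)=1+\int_y^\infty qN$. So there, with $z=(1-y)_+$,
\[
q(N-1)=\Lambda z^\gamma\big(e^{\Lambda z^{\gamma+1}/(\gamma+1)}-1\big).
\]
This is a series in powers of $z$ with exponents at least $2\gamma+1\ge3$, so its third derivative is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Subtracting the equations for $N$ and $\widetilde N$ gives
\[
\Delta N(y)=\int_0^\infty(q\,\Delta N)(y+x)\big(1-G(x)\big)\,\dd x+\int\Big(\int_0^s\widetilde u(y+x)\,\dd x\Big)\Delta G(\dd s).
\]
As a function of $s$, the inner integral has $\cV_2$-norm at most $C$. So $|\Delta N(y)|\le C\|\Delta G\|_*+\int_y^\infty q|\Delta N|$, and Gronwall's inequality gives $\|\Delta N\|_\infty\le C\|\Delta G\|_*$. The same bound holds for the difference of the mean service times, since the identity function agrees on $[0,b]$ with an element of $\cV_2$. By \eqref{eq:Nprime},
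\begin{equation}\label{eq:DNprime}
\Delta N'=\sS\Delta u-\Delta u+(\sS-\widetilde\sS)\widetilde u .
\end{equation}
Since $\|\widetilde u-q\|_{(2)}\le C$, this shows that $|\Delta N'(p)-\Delta G(\rho)|\le C\|\Delta G\|_*$. Part (a) now follows from $m'=-q'/(q^2N)-N'/(qN^2)$.

For (b), note that $\|\Delta G\|_*\le C\|\Delta G\|_{\rm TV}$. Equation \eqref{eq:DNprime} bounds $\Delta N'$, and hence $\Delta u'$, by $C\|\Delta G\|_{\rm TV}$. Differentiating \eqref{eq:DNprime} gives the same bound for $\Delta N''$. Since $q$ is smooth and positive on $\cP$, the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

Stationarity means that $\nu=\nu\sP\sS$ and $\widetilde\nu=\widetilde\nu\sP\widetilde\sS$. Hence, for bounded $\varphi$,
\begin{equation}\label{eq:key}
\nu\sP\big((\sS-\widetilde\sS)\varphi\big)=\Delta\nu(\varphi)-\Delta\nu(\sP\widetilde\sS\varphi).
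\end{equation}

{\it Step 1: $\|\Delta G\|_*\le C\|\Delta\nu\|_*$.} Let $\Theta(y)=\int(y-s)_+^2\,\Delta G(\dd s)$. For $0\le y\le b+1$, apply \eqref{eq:key} to $\varphi(w)=(y-w)_+^2$. By \eqref{eq:numinus} and \eqref{eq:Psmooth},
\[
\Big|\pi_0\Theta(y)+\int_0^y\Theta(y-x)g(x)\,\dd x\Big|\le C\|\Delta\nu\|_* .
\]
Gronwall's inequality gives $|\Theta|\le C\|\Delta\nu\|_*$ on $[0,b+1]$. Now let $\|\varphi\|_{(2)}\le1$. Multiplying by a smooth cutoff leaves $\Delta G(\varphi)$ unchanged and lets us assume that $\varphi$ vanishes beyond $b+1/2$, with $\|\varphi\|_{(2)}\le C$. Then $\varphi(s)=-\frac12\int(y-s)_+^2\,\varphi'''(\dd y)$, so $\Delta G(\varphi)=-\frac12\int\Theta(y)\,\varphi'''(\dd y)$. This proves the claim.

\medskip

{\it Step 2: $|\Delta G(\rho)|\le C(|\Delta\nu(\rho)|+\|\Delta\nu\|_*)$.} Apply \eqref{eq:key} to $\varphi=\rho$. The left-hand side equals $\pi_0\Delta G(\rho)+\Delta G(\rho^g)$, where $\rho^g(s)=\int_0^\infty\rho(x+s)g(x)\,\dd x$. Since $\rho\in\cV_1$ and $g$ is integrable with bounded variation, $\|\rho^g\|_{(2)}\le C$. By \eqref{eq:Psmooth}, also $\|\sP\widetilde\sS\rho\|_{(2)}\le C$. The claim follows from Step~1.

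\medskip

{\it Step 3: $\|\Delta\nu\|_*\le C\sup_{t\le B}|\Delta F(t)|$.} Define
\[
T(x)=\sup\big\{|\Delta\nu(\zeta)|:\ \|\zeta\|_{(2)}\le1,\ \zeta=0\text{ on }[0,x]\big\}.
\]
Let $\|\varphi\|_{(2)}\le1$, and take $\psi$ from Lemma~\ref{lem:inv}. Since $\nu$ and $\widetilde\nu$ are supported on $[s_0,\infty)$,
\[
\Delta\nu(\varphi)=\int\psi\,\dd\Delta F+\Delta\nu\big(\xi(\cdot/s_0)\varphi-\sK\psi\big).
\]
Integrating the first term by parts, we find, with $C$ independent of $B$,
\begin{equation}\label{eq:absorb}
\|\Delta\nu\|_*\le Ce^{CB}\Big(\sup_{t\le B}|\Delta F(t)|+T(B)\Big).
\end{equation}
If $\gamma<\infty$, then $T(1+b)=0$ and the claim follows.

Let $\gamma=\infty$, let $x>b$, and let $\zeta$ be as in the definition of $T(x)$. The function $(\sS-\widetilde\sS)\zeta$ vanishes on $[0,x-b]$, and by Step~1 it is bounded by $C\|\Delta\nu\|_*$. The function $\sP\widetilde\sS\zeta$ also vanishes on $[0,x-b]$. Its $\cV_2$-norm is at most $Ce^{-x}$, by the identity preceding \eqref{eq:Psmooth} and the exponential decay of $\rho$ and its derivatives. By \eqref{eq:numinus},
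\[
\nu((x,\infty))\le\nu\sP((x-b,\infty))\le Ce^{-x}\,\nu((x-b,\infty)).
\]
Put $U(x)=T(x)+\nu((x,\infty))\|\Delta\nu\|_*$. These bounds and \eqref{eq:key} give $U(x)\le Ce^{-x}U(x-b)$. Since $U\le2\|\Delta\nu\|_*$, iteration yields $T(x)\le Ce^{-cx^2}\|\Delta\nu\|_*$. For a large enough constant $B$, the last term of \eqref{eq:absorb} can therefore be absorbed into the left-hand side.

\medskip

The proposition follows from \eqref{eq:gradG} and Steps 1--3. If $\gamma=\infty$, then $\rho\in\cV_2$, so $|\Delta\nu(\rho)|\le C\|\Delta\nu\|_*$. \qed

\subsection{Proof of \eqref{eq:emp}}\label{app:emp}

Write $\widehat F-F=X+Y$, where
\[
X(t)=\frac1n\sum_{i=1}^n\Big(\one\{A_i\le t\}-\int_0^tf(v\,|\,\oW_{i-1})\,\dd v\Big).
\]
Then $Y(0)=0$, and $\E[Y'(t)^2]\le C/n$ by \eqref{eq:mix}. So $\E\sup_{t\le B}Y(t)^2\le C/n$.

For martingale differences $Z_i$, Rosenthal's inequality \cite[Theorem~2.12]{HH} states that $\E(\sum Z_i)^4\le C\,\E(\sum\E[Z_i^2\,|\,\text{past}])^2+C\sum\E Z_i^4$. As $f\le\Lambda$, it gives $\E(X(t)-X(t'))^4\le C(t-t')^2/n^2$ whenever $|t-t'|\ge B/(2n)$. Consider the grid of mesh $B2^{-j}$ in $[0,B]$, for $2^j\le2n$. The largest increment of $X$ between neighboring grid points has $L^4$-norm at most $C2^{-j/4}n^{-1/2}$. Summing over $j$, the maximum of $|X|$ on the finest grid has $L^4$-norm at most $Cn^{-1/2}$. Since $\widehat F$ is monotone and $F$ is Lipschitz, passing from this grid to $[0,B]$ increases the maximum of $|\widehat F-F|$ by at most $C/n$. \qed

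\subsection{Proof of Proposition~\ref{prop:info}}\label{app:info}

By conditioning on the seed, we may assume that the policy is deterministic. Put $B=1+b$ and $G=G_\theta$.

\medskip

{\it Step 1: reduction to blocks.} The law of $A_1$ does not depend on $\theta$. Cut $A_2,\ldots,A_n$ into consecutive blocks, each ending with the first entry that exceeds $B$, or with $A_n$. The customer whose arrival starts a block finds the system empty. Hence, given the earlier observations, the block has density
\[
\cL(t)=\int\ell(s,t)\,G^{\otimes k}(\dd s),\qquad \ell(s,t)=\prod_{j=1}^kf_j(t_j\,|\,x_j),
\]
at $t=(t_1,\ldots,t_k)$. Here $t_1,\ldots,t_{k-1}\le B$, the service times in the block are $s=(s^{1},\ldots,s^{k})$, and
\[
x_1=s^1,\qquad x_{j+1}=(x_j-t_j)_++s^{j+1}.
\]
The functions $f_j,Q_j,\rho_j$ are those of \eqref{eq:Qf} at the price then in force, which is determined by $t_1,\ldots,t_{j-1}$. We denote this price by $1-\tau_j$.

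The likelihood is the product of the block densities, each of which is a polynomial in $\theta$. The block scores are martingale differences, and there are fewer than $n$ blocks. With $\dot\cL=\partial\cL/\partial\theta$, it therefore suffices to show that
\begin{equation}\label{eq:block}
\sum_{k\ge1}\int\frac{\dot\cL(t)^2}{\cL(t)}\,\dd t\le C\int D^2 ,
\end{equation}
where the $k$-th integral runs over the possible blocks of length $k$. Let $s^{-i}$ denote $s$ without its $i$-th coordinate. Integrating by parts twice,
\begin{equation}\label{eq:Ldot}
\dot\cL(t)=\sum_{i=1}^k\int\!\!\int D(s^i)\,\partial_i^2\ell(\dd s^i)\,G^{\otimes(k-1)}(\dd s^{-i}),
\end{equation}
where $\partial_i^2\ell$ is the second distributional derivative with respect to $s^i$.

\medskip

{\it Step 2: the second derivative.} Define
\[
\bar f_j(t\,|\,x)=\one\{x-t\le\tau_j\}\,Q_j(t\,|\,x),\qquad \mu_j=\text{Lebesgue measure}+|\rho_j''| .
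\]
The measure $|\rho_j''|$ is supported on $[0,\tau_j]$ and has total mass at most $C$. It has an atom of size at least $c$ at $0$, which comes from the kink of $x_+$. We have
\begin{equation}\label{eq:logQ}
\partial_x\log Q_j(t\,|\,x)=\rho_j(x-t)-\rho_j(x)\in[0,\Lambda],
\end{equation}
and this expression is Lipschitz in $x$. Consequently $f_j$ and its one-sided derivatives in $x$ are bounded by $C\bar f_j$, and $|\partial_x^2f_j|(\dd x)\le C\bar f_j(t\,|\,x)\,\mu_j(\dd x-t)$.

Fix $i$, $t$ and $s^{-i}$. Put $c_i=x_i-s^i$ and $c_{l+1}=c_l-t_l+s^{l+1}$ for $l\ge i$. Each $c_l$ depends only on $s^{-i}$ and $t_1,\ldots,t_{l-1}$. For $j>i$, the workload $x_j$, as a function of $s^i$, is constant to the left of $\max_{i\le l<j}(t_l-c_l)$ and equals $s^i+c_j$ to the right. So its only kink lies at a point where $s^i+c_l-t_l=0$ for some $l$, and there $\mu_l(\dd s^i+c_l-t_l)$ has an atom.

For a set of indices $\cJ$, let $\ell^\cJ$ be the product $\ell$ with $f_j$ replaced by $\bar f_j$ for $j\in\cJ$. The product rule produces three kinds of terms: products of two first derivatives, second derivatives of a single factor, and atoms at the kinks. All three are covered by the bound
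\[
|\partial_i^2\ell|(\dd s^i)\le C\sum_{j,j',l=i}^k\ell^{\{j,j'\}}(s,t)\,\mu_l(\dd s^i+c_l-t_l).
\]
By \eqref{eq:Ldot}, $|\dot\cL(t)|$ is thus at most $C$ times a sum of at most $k^4$ terms $\int|D(s^i)|\,\dd\Pi_t$, where
\[
\Pi_t(\dd s)=\one\{s_1\le s^i\le b\}\,\ell^\cJ(s,t)\,\mu_l(\dd s^i+c_l-t_l)\,G^{\otimes(k-1)}(\dd s^{-i}),\qquad|\cJ|\le2 .
\]
With the weight $\omega(s)=\prod_{j\in\cJ}(s^j-s_0)^\gamma$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\Big(\int|D(s^i)|\,\dd\Pi_t\Big)^2\le\int\omega\,\dd\Pi_t\cdot\int\frac{D(s^i)^2}{\omega}\,\dd\Pi_t .
\end{equation}
We bound the two factors separately.

\medskip

{\it Step 3: $\int\omega\,\dd\Pi_t\le Ck^6\cL(t)$.} For $j\in\cJ\cup\{i\}$, choose $v_j\in[\frac1{4k},\frac1{2k}]$ and replace $s^j$ by $\hat s^j=s^j-v_j(s^j-s_0)$. Leave the other coordinates unchanged. No workload increases, and each decreases by at most $3b/(2k)$. By \eqref{eq:logQ}, the product of the $Q_j$ is reduced by a factor of at most $e^{3\Lambda b/2}$. None of the hazard rates $\rho_j(x_j-t_j)$ decreases. For $j\in\cJ$, the workload $x_j$ falls by at least $(s^j-s_0)/(4k)$. If $x_j-t_j\le\tau_j$ before the change, the new hazard rate is therefore at least
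\[
\Lambda\min\Big\{\tau_j,\frac{s^j-s_0}{4k}\Big\}^\gamma\ge c\Big(\frac{s^j-s_0}{k}\Big)^\gamma .
\]
Since $2\gamma\le3$, we conclude that
\begin{equation}\label{eq:shorten}
\omega(s)\,\ell^\cJ(s,t)\le Ck^3\,\ell(\hat s,t).
\end{equation}

Now let the $v_j$ be independent and uniform. For a fixed $s^j\in[s_1,b]$, the variable $\hat s^j$ is uniform on a subinterval of $[(s_0+s_1)/2,b]$ of length at least $c/k$. Since $G\ge aG_\flat$, its law is at most $Ck\,G$. If $s^j$ has law $G_\flat$, then by scaling the law of $\hat s^j$ is at most $4G_\flat$. Together these facts show that if $s^j$ has law $G$, the law of $\hat s^j$ is at most $Ck\,G$.

Averaging \eqref{eq:shorten} over $v_i$ gives
\[
\sup_{s_1\le s^i\le b}\omega(s)\,\ell^\cJ(s,t)\le Ck^4\int\ell(\hat s,t)\,G(\dd\hat s^i).
\]
The measure $\mu_l(\dd s^i+c_l-t_l)$ gives $[s_1,b]$ mass at most $C$. We now integrate over $s^{-i}$ and over the at most two remaining $v_j$, each of which costs a factor $Ck$. This proves the claim.

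\medskip

{\it Step 4: $\int\!\int D(s^i)^2\omega^{-1}\,\dd\Pi_t\,\dd t\le C(1-e^{-\Lambda B})^k\int D^2$.} Neither $c_l$ nor $\mu_l$ depends on $s^i$ or $t_l$. So, for any $Z\ge0$, Fubini's theorem gives
\[
\int\!\!\int Z(s^i,t_l)\,\mu_l(\dd s^i+c_l-t_l)\,\dd t_l=\int\!\!\int Z(s^i,s^i+c_l-y)\,\mu_l(\dd y)\,\dd s^i .
\]
We may thus integrate $s^i$ against Lebesgue measure, and $t_l$ against the sum of Lebesgue measure and a measure of mass at most $C$.

Fix $s$ and integrate $\ell^\cJ$ over $t_k,t_{k-1},\ldots,t_1$, in that order. Wherever the preceding factors are nonzero we have $x_j\le B$, so $\int_0^\infty Q_j(t\,|\,x_j)\,\dd t\le C$. Also $Q_j\le1$. Hence each of the at most four indices in $\cJ\cup\{l,k\}$ contributes a factor of at most $C$. Every other index contributes at most $\int_0^Bf_j(t\,|\,x_j)\,\dd t\le1-e^{-\Lambda B}$. It remains to integrate $D(s^i)^2/\omega$ over $s$. The result is at most $C\int D^2$, because $s^i\ge s_1$ and
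\[
\int(y-s_0)^{-\gamma}\,G(\dd y)\le C+C\int_{s_0}^b(y-s_0)^{1-\gamma}\,\dd y\le C .
\]

\medskip

By Steps 2--4 and \eqref{eq:CS}, the left-hand side of \eqref{eq:block} is at most
\[
C\sum_{k\ge1}k^{14}\big(1-e^{-\Lambda B}\big)^k\int D^2\le C\int D^2 .
\]
This proves the proposition. \qed

\end{document}
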